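# Counting the spikes that a depressing synapse fails to transmit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depleted synapse ignores most of the spikes it receives. We ask whether these spikes can be counted by an observer who sees only vesicle releases, knows the synaptic parameters, and has no model of the input. For the standard stochastic synapse with $M$ contacts, release probability $p$ and exponential recovery with mean $\tau_u$, we find that they can. An explicit nonnegative weight, computed from earlier releases, turns the response into an unbiased copy of any presynaptic train, and products of such weights recover input moments of every order. In contrast, no finite order of response moments determines the presynaptic rate, even to within a constant factor. We then bound the worst-case cost of counting for trains with refractory period $\delta$, as $\Lambda=\log(\tau_u/\delta)\to\infty$ with $M$ and $p$ fixed. If $M=1$ or $p=1$, estimating the spike count to within a factor of two takes $\exp(\Theta(\Lambda^2))$ spikes. For all other $M$ and $p$, we determine the exponent up to a factor of order $\log\Lambda$. Finally, we allow any recovery distribution, for a synapse starting from rest and inputs whose counts have exponential moments. The response law then determines the input law if and only if recovery has no absolute dead time.

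**Keywords:** Short term depression · Stochastic vesicle dynamics · Dead time · Identifiability

## 1 Introduction

A neuron receives the spike trains of its presynaptic partners through the vesicles that they release. Release is probabilistic, and a contact that has released a vesicle stays silent for a random time while it recovers [1]. The resulting depression makes the mean response insensitive to high presynaptic rates [2,3]. It is therefore important to know which properties of a spike train survive transmission.

Many studies start from a model of presynaptic spiking and compute the statistics of the response [4–7]. Reich and Rosenbaum [8] did this for Poisson, regular and irregular inputs. They observed that the later spikes of a burst are wasted on a depleted synapse, and that all three inputs produce Poisson-like responses at high rates. These observations raise an inverse question. If nothing is assumed about the input, does the response reveal how many spikes were wasted? The natural correction, dividing each release by its probability, is unavailable because that probability depends on the unseen spikes.

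In this study, we show that an exact correction exists nonetheless. For a single contact, give a release at time $t$ the weight

$$
W(t)=\frac1p\prod_{\text{releases } s<t}\frac{1}{1-e^{-(t-s)/\tau_u}} .
$$

Then every spike of every train receives expected weight one. We extend this identity to any number of contacts and to moments of all orders (Theorem 1). The weight involves arbitrarily many releases, and this is unavoidable: inputs with very different rates can produce identical response moments up to any prescribed order (Theorem 2).

Our main quantitative result is that the number of spikes needed for counting, in the worst case over trains with refractory period $\delta$, grows faster than every power of $\tau_u/\delta$ but is at most $(\tau_u/\delta)^{O(\log(\tau_u/\delta))}$. The upper bound is sharp, up to the constant in the exponent, when $M=1$ or $p=1$ (Theorem 3). We end by identifying the recovery distributions for which a synapse starting from rest can be inverted (Theorem 4).

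## 2 Methods

We first define the model and the quantities to be estimated. We then analyze the weights for an arbitrary input, and finally construct bursts whose later spikes are nearly undetectable.

### 2.1 Synapse model

We use the model of [8], with $M\ge1$ contacts and release probability $0<p\le1$. Time is measured in units of $\tau_u$. A presynaptic train $I$ is a locally finite subset of $\mathbb R$, and may be random.

Independently of $I$, each contact has its own unit-rate Poisson process of *refills*. Each spike is marked *effective* for each contact independently with probability $p$. A contact releases a vesicle at an effective spike if it has had a refill since its previous effective spike, or if there is no previous effective spike. Thus a finite train finds the synapse at rest, and a stationary train gives the steady-state response. A spike is *fully effective* if it is effective for all $M$ contacts.

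Let $\eta_c(s)$ indicate a release by contact $c$ at time $s$. Given the train and the marks, these indicators depend on disjoint pieces of the refill processes. They are therefore independent, and

$$
\Pr(\eta_c(s)=1\mid \text{train, marks})=\mathbf 1\{s\text{ is effective for }c\}\,\bigl(1-e^{s'}/e^{s}\bigr). \tag{1}
$$

Here $s'$ is the previous spike that is effective for $c$, and $e^{s'}=0$ if there is none.

The response $x$ is the measure with mass $w(s)=\sum_c\eta_c(s)$ at time $s$. The observer sees only $x$. Spikes with $w(s)=0$ and the identities of the releasing contacts are hidden.

### 2.2 Statistical measures of the input and the response

We write $\langle\cdot\rangle$ for expectation, $N_I(T)$ for the number of spikes in $[0,T]$, and $r_{\rm in}$ for the rate of a stationary train. The *response moments of order $j$* are the numbers $\langle x(B_1)\cdots x(B_j)\rangle$, for bounded Borel sets $B_i$. Input moments are defined in the same way. Orders one and two give the rates, auto-covariances and Fano factors studied in [8].

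A train is *$\delta$-separated* if all its interspike intervals are at least $\delta$. We take $\delta\le 1/e$ and put $\Lambda=\log(1/\delta)$.

Let $N^*(\delta)$ be the least integer $N$ for which there is an estimator with the following property. For every $T$ and every $\delta$-separated train with $N_I(T)\ge N$, it uses only the response on $[0,T]$ and returns $N_I(T)$ to within a factor of two with probability at least $2/3$.

For a finite set $A$ of pairs $(s,c)$ and a train $Y$, let

$$
G_A(Y)=\Pr\bigl(\eta_c(s)=1\text{ for all }(s,c)\in A\mid I=Y\bigr).
$$

A finitely supported signed measure $\nu$ on trains is *$k$-invisible* if $\sum_Y\nu(Y)G_A(Y)=0$ whenever $|A|\le k$. Taking $A=\emptyset$ shows that such a measure has total mass zero. We write $\|\nu\|=\sum_Y|\nu(Y)|$, and $[Y]$ for the unit mass at $Y$.

### 2.3 Model analysis with arbitrary presynaptic inputs

Let $\Phi(u)=1-e^{-u}$ be the probability of recovering within time $u$. Define

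$$
Z(s,t)=\prod_{s\le r<t}\Phi(t-r)^{-w(r)},\qquad Z(t)=Z(-\infty,t), \tag{2}
$$

where the product runs over release times $r$. Throughout this subsection we condition on the train and the marks, and $t$ is a fully effective spike.

**Lemma 1.** *We have $\langle \mathbf 1\{w(t)=M\}Z(t)\rangle=1$. If $s<t$, then on the event $w(s)=M$ the conditional expectation of $\mathbf 1\{w(t)=M\}Z(s,t)$, given the refills up to time $s$, is also $1$.*

*Proof.* Both quantities factor over the independent contacts, so consider one contact. Let $u_1<u_2<\cdots$ be the lags from $t$ back to its earlier effective spikes, and put $\Phi_i=\Phi(u_i)$. If there are only $n$ such spikes, put $\Phi_{n+1}=1$.

By (1), the contact releases at $t$ with probability $\Phi_1$. It releases at lag $u_i$ with probability

$$
q_i=\frac{\Phi_{i+1}-\Phi_i}{1-\Phi_i}.
$$

The factor that this spike contributes to (2) therefore has mean

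$$
1-q_i+\frac{q_i}{\Phi_i}=\frac{\Phi_{i+1}}{\Phi_i}. \tag{3}
$$

By independence and monotone convergence, the first expectation is $\Phi_1\prod_i\Phi_{i+1}/\Phi_i=1$. For the second, let $s$ be at lag $u_n$. The spikes after $s$, including $t$, contribute $\Phi_n$, and the release at $s$ contributes $1/\Phi_n$. ∎

The weights can be very large. The next lemma gives a level at which they can be clipped with little bias. Put

$$
H=\exp\Bigl(\tfrac M2(\Lambda+2)^2+\Lambda^{7/4}\Bigr),\qquad V(t)=\mathbf 1\{w(t)=M\}\min\{Z(t-\Lambda,t),H\}.
$$

**Lemma 2.** *If the train is $\delta$-separated, then*

$$
1-M\delta-\frac{M(\Lambda+2)^3}{2\Lambda^{7/2}}\le\langle V(t)\rangle\le1 .
$$

*Proof.* All factors in (2) are at least one, so Lemma 1 gives the upper bound.

If we keep only lags up to $\Lambda$, the telescoping product for each contact ends at some $\Phi_i\ge\Phi(\Lambda)=1-\delta$. Hence

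$$
\langle V(t)\rangle\ge 1-M\delta-Q(Z(t)>H),
$$

where $Q$ is the probability measure with density $\mathbf 1\{w(t)=M\}Z(t)$.

This density is a product, so the release indicators remain independent under $Q$. Put $v_i=-\log\Phi_i$. Separation gives $v_i\le\Lambda+1$. By (3), the $Q$-probability of a release at lag $u_i$ is

$$
\pi_i=\frac{q_i}{\Phi_{i+1}}=\frac{1-e^{-(v_i-v_{i+1})}}{1-e^{-v_i}},
$$

and such a release adds $v_i$ to $\log Z(t)$. We have $v/(1-e^{-v})\le v+1$, and $(v+1)e^{-v}$ is decreasing for $v\ge0$. Therefore

$$
\pi_iv_i\le\int_{v_{i+1}}^{v_i}(v_i+1)e^{v-v_i}\,dv\le\int_{v_{i+1}}^{v_i}(v+1)\,dv .
$$

Summing over spikes and contacts shows that the $Q$-mean of $\log Z(t)$ is at most $M(\Lambda+2)^2/2$. Its variance is at most $\Lambda+1$ times its mean. Chebyshev's inequality finishes the proof. ∎

### 2.4 Model analysis with accelerating bursts when $M=1$ or $p=1$

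We now show that a burst and a short initial part of it can be given the same low-order response moments by a very small correction.

**Lemma 3.** *Suppose that $M=1$ or $p=1$, and let $\lambda\ge2$ be an integer. There is an integer $C=C(p,\lambda)$ such that, for all $k\ge1$ and $0<\varepsilon\le1/2$, there is a $k$-invisible measure*

$$
\nu=[Y]-[Y']-\mu,\qquad |Y|=\lambda|Y'|=\lambda Ck,\qquad\|\mu\|\le2^{-k}.
$$

*The train $Y$ lies in $[-2\varepsilon,0]$, is $\varepsilon2^{-\lambda Ck}$-separated, and contains every train in the support of $\nu$.*

*Proof.* Put $L=\lambda Ck$, $y_0=0$, and $y_l=1-\varepsilon2^{-l}$ for $1\le l\le L$. Identify the index $l$ with a spike at time $\log y_l$. Let $Y=\{1,\dots,L\}$ and $Y'=\{1,\dots,Ck\}$. The train $Y$ has the stated location and separation.

For $B\subseteq Y$, let $b(l)$ be the largest element of $B$ below $l$, or $0$ if there is none. Define

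$$
g_l(B)=\mathbf 1\{l\in B\}\,(y_l-y_{b(l)}),\qquad g_A=\prod_{l\in A}g_l\quad(A\subseteq Y).
$$

*A dual basis.* For $S\subseteq Y$, define a signed measure on the subsets $B$ of $S$ by

$$
\nu_S(B)=(-1)^{|S\setminus B|}\prod_{l\in S}\frac1{y_l-y_{b(l)}} .
$$

We claim that

$$
\sum_B\nu_S(B)\,g_A(B)=\mathbf 1\{A=S\}. \tag{4}
$$

Only sets with $A\subseteq B\subseteq S$ contribute, and each contributes $(-1)^{|S\setminus B|}\prod_{l\in S\setminus A}(y_l-y_{b(l)})^{-1}$. If $A\subsetneq S$, adding or removing the largest element of $S\setminus A$ changes only the sign of this term. This proves (4).

Since $y_l-y_{b(l)}\ge g_l(S)$ for $B\subseteq S$, we also have $\|\nu_S\|\le2^{|S|}/g_S(S)$.

*The correction.* Let $\mathcal T$ act on measures by retaining each spike independently with probability $p$. Its inverse retains a spike with weight $1/p$ and deletes it with weight $1-1/p$. On trains with at most $k$ spikes, the inverse has norm at most $(2/p)^k$. Write $Y_p$ for the randomly thinned $Y$, and set

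$$
\mu=\sum_{1\le|S|\le k,\ \max S>Ck}\langle g_S(Y_p)\rangle\,\mathcal T^{-1}\nu_S .
$$

The difference $\langle g_A(Y_p)\rangle-\langle g_A(Y'_p)\rangle$ is zero if $A\subseteq Y'$, and equals $\langle g_A(Y_p)\rangle$ otherwise. By (4), $\mathcal T\nu$ therefore annihilates every $g_A$ with $|A|\le k$.

If $M=1$, then (1) gives $G_A(B)=\langle g_A(B_p)\rangle/\prod_{l\in A}y_l$, so $\nu$ is $k$-invisible.

If $p=1$, each $G_A$ with $|A|\le k$ is a multiple of a monomial of degree at most $k$ in the $g_l$, possibly with repeated factors. Repetitions are removed by the identity

$$
g_l^2=g_l\Bigl(y_l-\sum_{i<l}g_i\Bigr).
$$

Each use lowers the sum of the indices without raising the degree, so the process terminates. Again $\nu$ is $k$-invisible.

*Size of the correction.* Let $i<l$ be consecutive elements of $S\cup\{0\}$. If $Y_p$ contains $S$ and $h$ of the indices strictly between $i$ and $l$, then

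$$
g_l(Y_p)\le y_l-y_{i+h}\le2^{-h}(y_l-y_i).
$$

Averaging over the independent binomial variables $h$ gives

$$
\langle g_S(Y_p)\rangle\le g_S(S)\,\beta^{\max S-|S|},\qquad\beta=1-p/2.
$$

There are at most $(eL/k)^k$ sets $S$, so

$$
\|\mu\|\le\bigl(4e\lambda C\beta^{C-1}/p\bigr)^k .
$$

This is at most $2^{-k}$ when $C$ is large enough. ∎

### 2.5 Model analysis with accelerating bursts for all $M$ and $p$

With several unreliable contacts, the response moments no longer reduce to the functions $g_A$. We instead give signed weights to the spike positions. They are chosen so that an unobserved spike acts as if it coincided with the next observed one, leaving no time for recovery.

**Lemma 4.** *Fix $M$, $p$ and an integer $\lambda\ge2$. There is an integer $C=C(M,p,\lambda)$ such that, for all $k\ge1$ and $0<\varepsilon\le1/2$, there is a measure $\nu=[Y]-[Y']-\mu$ with the following properties, where $K=Ck$.*

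1. *$|Y|=\lambda|Y'|=K$, and $\|\mu\|\to0$ as $k\to\infty$, uniformly in $\varepsilon$.*
2. *Every train in the support has at most $K$ spikes, lies in $[-2\varepsilon,0]$, and is $\varepsilon(2MK^2)^{-2K}$-separated.*
3. *$\nu$ is $k$-invisible. It remains so when any one train outside $[-2\varepsilon,0]$ is added to every train in its support.*

*Proof.* **Which spikes are present.** Put $z=1-p$, and write $|b|$ for the number of ones in a pattern $b\in\{0,1\}^d$. Choose $d\ge M$ and a signed measure $\alpha$ on these patterns such that

$$
\|\alpha\|\le\tfrac1{16},\qquad\sum_b\alpha(b)z^{m|b|}=z^{md}\quad(1\le m\le M).
$$

For $p=1$, take $\alpha=0$. For $p<1$, interpolate $\zeta^d$ at $\zeta=z,\dots,z^M$ by a polynomial of degree less than $M$, and put its $j$th coefficient on a pattern with $j$ ones. These coefficients tend to zero as $d\to\infty$. The measure $\gamma=[1^d]-\alpha$ satisfies

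$$
\sum_b\gamma(b)z^{m|b|}=0\qquad(1\le m\le M). \tag{5}
$$

Let $K=2kd\lambda$. We use $K$ potential spikes, and divide the first $2kd$ into $2k$ consecutive groups of size $d$. Expand $[1^{2kd}]=(\gamma+\alpha)^{\otimes2k}$, and let $\sigma$ be the sum of the terms with more than $k$ factors $\gamma$. Then

$$
\|\sigma-[1^{2kd}]\|\le4^k(17/16)^k16^{-k}\le2^{-k}. \tag{6}
$$

**Where the spikes are.** Put $\theta=K^{-2}$ and $\rho=(2MK^2)^{-2}$. Spike $a$ occurs at time $\log(1-\varepsilon\xi_a)$, where

$$
\xi_a\in X_a=\{\rho^a(\theta+j^2):0\le j\le aM\}.
$$

Since $\max X_a\le\rho^{a-1}\theta/2$, these sets are disjoint and the spikes occur in the order of their indices. They lie in $[-2\varepsilon,0]$ and are at least $\varepsilon\rho^K$ apart. This gives property 2.

Let $\ell_a(\xi;\cdot)$ be the Lagrange polynomial of degree $aM$ that equals one at $\xi\in X_a$ and vanishes on the rest of $X_a$. Give the positions the signed weight

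$$
\chi(\xi_1,\dots,\xi_K)=\mathbf 1\{\xi_K=\rho^K\theta\}\prod_{a<K}\ell_a(\xi_a;\xi_{a+1}).
$$

To bound its norm, write $\xi_{a+1}=\rho^a(\theta-h)$ with $0<h<\theta$, and put $D=aM$. The node $j=0$ of $X_a$ has weight $\prod_{i=1}^D(1+h/i^2)\in[1,e^{2\theta}]$. A node $j\ge1$ has absolute weight

$$
\frac h{j^2}\prod_{\substack{1\le i\le D\\ i\ne j}}\frac{i^2+h}{|i^2-j^2|}\le\frac{\theta e^{2\theta}}{j^2}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac{2\theta e^{2\theta}}{j^2}.
$$

The absolute weights sum to at most $e^{6\theta}$, so $\|\chi\|\le e^{6/K}$. The vector $\xi^*=(\rho^a\theta)_a$ has weight at least one. Hence

$$
\|\chi-[\xi^*]\|\le e^{6/K}-1. \tag{7}
$$

Let $\nu$ be the measure on trains induced by

$$
\chi\otimes\sigma\otimes\bigl([1^{K-2kd}]-[0^{K-2kd}]\bigr). \tag{8}
$$

The last factor compares the presence and the absence of all the final $K-2kd$ spikes. Let $Y$ consist of all $K$ spikes at the positions $\xi^*$, and let $Y'$ consist of the first $2kd$ of them. Property 1 follows from (6) and (7).

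**Invisibility.** Fix an outside train and a set $A$ of at most $k$ pairs $(s,c)$. Call spike $a$ *observed* if one of its possible times appears in $A$. We may assume that $A$ names only possible spike times, and at most one for each $a$, since otherwise $G_A$ vanishes on the support.

Attach the effectiveness marks to the indices $a$ rather than to the positions. Condition on all marks and on the presence pattern. By (1), the probability defining $G_A$ is zero unless the observed spikes are at their named positions. When they are, it is either zero or a product of factors $1-e^{s'}/e^s$. Each $e^s$ is a constant. Each $e^{s'}$ is either a constant or $1-\varepsilon\xi_a$, with $a$ determined by the marks and the pattern. A spike is the predecessor of at most one effective spike per contact, so the product has degree at most $M$ in each unobserved $\xi_a$.

Now sum against $\chi$ over the unobserved $\xi_a$ with $a<K$, in increasing order of $a$. Inductively, the expression multiplying $\ell_a(\xi_a;\xi_{a+1})$ has degree at most $aM$ in $\xi_a$. At most $M$ comes from the spike's own factors. At most $(a-1)M$ comes from spike $a-1$, through $\ell_{a-1}$ if that spike is observed and through the preceding summation otherwise. Lagrange interpolation is therefore exact, and the summation replaces $\xi_a$ by $\xi_{a+1}$.

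The result is the original product with every unobserved spike moved to the position of the next observed spike, or to that of spike $K$ if there is none. It is multiplied by a constant that depends on neither the marks nor the pattern.

Consider one term of $\sigma$. More than $k$ groups carry $\gamma$, so one of them, $\Gamma$, contains no observed spike. All its spikes now have the same position. The product thus depends on the pattern and marks in $\Gamma$ only through the set $U$ of contacts that have a present, effective spike in $\Gamma$.

For any nonempty set $J$ of contacts, the event $U\cap J=\emptyset$ has signed weight $\sum_b\gamma(b)z^{|J||b|}$, which is zero by (5). By inclusion–exclusion, only the value $U=\{1,\dots,M\}$ contributes. There are now two cases.

- Some observed spike follows $\Gamma$. Take a pair $(s,c)\in A$ belonging to the first such spike. The previous effective spike for $c$ lies in $\Gamma$ or after it, and has been moved to $s$. The product is therefore zero.
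- No observed spike follows $\Gamma$. Then all spikes from $\Gamma$ onward have been moved to the position of spike $K$, and every contact has an effective spike among them. The product, including any factors from times after $0$, is the same whether the final $K-2kd$ spikes are present or absent.

In both cases the difference in (8) vanishes. This proves property 3. ∎

**From signed measures to random bursts.** In either lemma, the positive and negative parts of $\nu$ have equal mass. Normalizing them gives two probability laws $P_+$ and $P_-$ on bursts, with the same $\langle G_A\rangle$ for all $|A|\le k$. As $k\to\infty$, we have $P_+(Y)\to1$ and $P_-(Y')\to1$. No burst has more than $|Y|$ spikes, so the ratio of the mean spike counts tends to $\lambda$.

## 3 Results

We first show that the response determines the input statistics. We then show that its low-order moments do not, and use these two facts to bound the cost of counting. Recovery is exponential until Section 3.4.

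### 3.1 Reweighting the releases restores every presynaptic spike on average

Define the weights

$$
W(s,t)=p^{-M}\,\mathbf 1\{w(t)=M\}\,Z(s,t),\qquad W(t)=W(-\infty,t).
$$

They depend only on the response up to time $t$.

**Theorem 1.** *For every presynaptic train, every $k\ge1$ and every measurable $f\ge0$,*

$$
\Bigl\langle\sum_{\substack{s_1<\dots<s_k\\ \text{release times}}}f(s_1,\dots,s_k)\,W(s_1)\prod_{j=2}^kW(s_{j-1},s_j)\Bigm| I\Bigr\rangle=\sum_{\substack{t_1<\dots<t_k\\ \text{spike times}}}f(t_1,\dots,t_k). \tag{9}
$$

*Consequently:*

1. *The law of the response determines the input moments of all orders. For a stationary input with finite second moments, it determines $r_{\rm in}$, the auto-covariance, and the Fano factor for every window size.*
2. *If the input count in each bounded interval has some finite exponential moment, then no other input law gives the same response law.*
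3. *For $M=1$, the sum $\sum_sf(s)W(s)$ is the only function of a finite response that is unbiased for $\sum_{t\in I}f(t)$ on all finite trains.*

*Proof.* Fix spikes $t_1<\dots<t_k$. Their product of weights vanishes unless all of them are fully effective, which has probability $p^{Mk}$. Given such marks, apply Lemma 1 successively from the last factor to the first. The conditional mean is $p^{-Mk}$, so the unconditional mean is one. Summing over tuples gives (9).

Averaging (9) over $I$ gives all factorial moment measures of the input, and hence statement 1. Statement 2 follows because a random vector with an exponential moment is determined by its joint moments.

For statement 3, the response to a finite train $Y$ is a subset of $Y$, and it equals $Y$ with positive probability. Unbiasedness therefore fixes the value of the estimator at $Y$, by induction on $|Y|$. ∎

The identity holds at every firing rate and without stationarity. In particular, the convergence of response Fano factors to one found in [8] does not erase the input Fano factor from the response law at any finite rate.

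### 3.2 No finite order of response moments determines the presynaptic rate

**Theorem 2.** *Fix $M$, $p$, an order $k$ and a number $\kappa>1$. There are two stationary ergodic trains, both $\delta$-separated for some $\delta>0$, whose rates differ by a factor greater than $\kappa$ and whose response moments agree exactly up to order $k$.*

*Proof.* Apply Lemma 4 with $\varepsilon=1/4$, an integer $\lambda>\kappa$, and an order at least $k$. Take the order large enough that the mean counts under $P_+$ and $P_-$ have ratio greater than $\kappa$.

Place independent bursts with law $P_+$ in the windows $[j-\frac12,j]$, $j\in\mathbb Z$, and shift the whole train by an independent uniform amount in $[0,1]$. Do the same with $P_-$. Both trains are stationary, ergodic and separated, and their rates are the mean burst sizes.

Fix the shift and a set $A$ with $|A|\le k$. By property 3 of Lemma 4, changing the law in any one window from $P_+$ to $P_-$ leaves $\langle G_A\rangle$ unchanged. The same is then true of any finite number of windows.

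Spikes after the last time in $A$ have no effect on $G_A$. Spikes more than $u$ before its first time change $G_A$ by at most $Me^{-u}$, since a refill erases a contact's history. Letting $u\to\infty$ shows that the two trains give the same $\langle G_A\rangle$.

Given the shift, each response moment of order at most $k$ is a finite sum of these quantities. Averaging over the shift finishes the proof. ∎

Taking $k=2$ shows that the release rate, the entire auto-covariance function and the Fano factors for all window sizes together leave $r_{\rm in}$ undetermined by an arbitrarily large factor.

### 3.3 The cost of counting is quasi-polynomial in the ratio of recovery time to refractory period

**Theorem 3.** *Fix $M$ and $p$, and let $\delta\to0$.*

*(a) The estimator*

$$
\widehat N=p^{-M}\sum_{\text{release times }t\in[\Lambda,T]}V(t)
$$

*satisfies $\langle|\widehat N/N_I(T)-1|\rangle\to0$, uniformly over all $T$ and all $\delta$-separated trains with*

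$$
N_I(T)\ge\exp\bigl(M\Lambda^2/2+2\Lambda^{7/4}\bigr).
$$

*(b) For every $\kappa>1$ there is a constant $c=c(M,p,\kappa)>0$ with the following property. For all small $\delta$, there are two stationary ergodic $\delta$-separated trains whose rates are at least $\Lambda^{-2}$ and differ by a factor greater than $\kappa$. The total variation distance between their responses on $[0,T]$ tends to zero for*

$$
T=\begin{cases}\exp(c\Lambda^2)&\text{if }M=1\text{ or }p=1,\\ \exp(c\Lambda^2/\log\Lambda)&\text{otherwise.}\end{cases}
$$

*(c) If $M=1$ or $p=1$, then $\log N^*(\delta)=\Theta(\Lambda^2)$. For all $M$ and $p$, there is $c'>0$ such that*

$$
c'\Lambda^2/\log\Lambda\le\log N^*(\delta)\le(M/2+o(1))\Lambda^2 .
$$

*Proof.* (a) Write $N=N_I(T)$ and condition on the marks. The variables $V(t)$ and $V(t')$ are independent when $|t-t'|>\Lambda$. Otherwise their covariance is at most $H\langle V(t)\rangle\le H$. Each spike has at most $2\Lambda/\delta+1$ spikes within distance $\Lambda$, so

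$$
\frac{\operatorname{var}(\widehat N\mid\text{marks})}{N^2}\le\frac{p^{-2M}(2\Lambda/\delta+1)H}{N}\le\exp\bigl(O(\Lambda)-\Lambda^{7/4}\bigr)\to0 .
$$

By Lemma 2, the conditional mean of $\widehat N$ is $(1-o(1))p^{-M}$ times the number of fully effective spikes in $[\Lambda,T]$. That number is binomial with success probability $p^M$, and the number of trials lies between $N-\Lambda/\delta-1$ and $N$. The claim follows.

(b) Take an integer $\lambda>\kappa$ and put $\varepsilon=\sqrt\delta$. If $M=1$ or $p=1$, use Lemma 3 with $k=\lfloor c_1\Lambda\rfloor$. Otherwise use Lemma 4 with $k=\lfloor c_1\Lambda/\log\Lambda\rfloor$. For a small enough constant $c_1>0$, all the bursts are $\delta$-separated.

First consider one burst arriving at a synapse at rest. Let $A$ now be the random set of pairs $(s,c)$ at which releases occur. By Möbius inversion, the indicator of any event concerning $A$ can be written as $\sum_{S\subseteq A}a_S$, with $|a_S|\le2^{|S|}$.

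The terms with $|S|\le k$ have the same expectation under $P_+$ and $P_-$. The remaining terms have absolute sum at most $3^{|A|}\mathbf 1\{|A|>k\}$. Moreover, $|A|$ is at most $M$ plus the number of refills in $[-2\varepsilon,0]$, which is Poisson with mean $2M\varepsilon$. For small $\delta$, the two response laws are therefore at distance at most

$$
2\cdot3^M\sum_{j>k-M}\frac{(6M\varepsilon)^j}{j!}\le2e\,3^M(6M\varepsilon)^{k-M}\le e^{-k\Lambda/3}.
$$

Now repeat independent bursts with period $\Lambda^2$, and shift uniformly over one period. The resulting trains have the stated rates for small $\delta$. Every contact is refilled between two successive burst windows, except with probability at most $Me^{1-\Lambda^2}$. Outside these exceptional events, the responses coincide with independent responses from rest.

At most $T+2$ windows meet $[0,T]$. Even if the shift is revealed, the distance between the two responses is thus at most

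$$
(T+2)\bigl(e^{-k\Lambda/3}+2Me^{1-\Lambda^2}\bigr).
$$

This tends to zero when $c$ is small enough.

(c) The upper bound follows from (a). For the lower bounds, use (b) with $\kappa=5$. Each burst has $O(\Lambda)$ spikes, so Chebyshev's inequality gives $N_I(T)/(r_{\rm in}T)\to1$ in probability for both trains. In particular, both counts exceed $T/(2\Lambda^2)$ with probability tending to one.

If $N^*(\delta)\le T/(2\Lambda^2)$, an estimate correct to within a factor of two would identify each train with probability at least $2/3-o(1)$. This contradicts (b). ∎

The same proof applies if the factor of two in the definition of $N^*$ is replaced by any fixed factor greater than one. In the worst case, a crude count is therefore about as expensive as an accurate one, on the scale of the exponent.

### 3.4 Inversion is possible exactly when recovery has no absolute dead time

Reich and Rosenbaum [8] point out that real recovery times need not be exponential. Suppose now that each release starts an independent recovery time, and let $\Phi(u)$ be the probability that this time is less than $u$. A contact can respond to spikes strictly after its recovery. We consider trains on $[0,\infty)$ arriving at a synapse initially at rest.

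**Theorem 4.** *Among inputs whose counts in bounded intervals have finite exponential moments, the response law determines the input law if and only if $\Phi(u)>0$ for every $u>0$. In that case (9) holds, with this $\Phi$ in (2).*

*Proof.* Suppose that $\Phi>0$ on $(0,\infty)$. Fix the marks, one contact, and an effective spike $t$. We claim that, if the contact is ready at a time $r<t$, then

$$
\Bigl\langle\eta_c(t)\prod_{r<s<t}\Phi(t-s)^{-\eta_c(s)}\Bigr\rangle=1 .
$$

We use induction on the number of effective spikes in $(r,t)$. If there are none, the contact releases at $t$ and the product is empty. Otherwise it releases at the first such spike, $s$. It recovers before $t$ with probability $\Phi(t-s)$, which cancels the weight of that release, and the induction hypothesis then applies from the recovery time. If it does not recover before $t$, then $\eta_c(t)=0$.

The claim and its inductive step give both statements of Lemma 1. The proofs of (9) and of statement 2 in Theorem 1 are then unchanged.

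Conversely, suppose that $\Phi(u_0)=0$ for some $u_0>0$. Choose $n$ times in $[0,u_0)$, and consider the $2^n$ trains supported on them. Each contact releases at most once, so there are at most $(n+1)^M$ possible responses. When $2^n>(n+1)^M$, the response laws satisfy a nontrivial linear relation. Its coefficients sum to zero. Its normalized positive and negative parts are distinct input laws with the same response law. ∎

## 4 Discussion

We have shown that depression with exponential recovery can be undone exactly in expectation, for any input. The necessary information can lie in response correlations of arbitrarily high order. In the bursts of Lemma 3, detecting the later spikes requires seeing on the order of $\Lambda$ releases in a single burst. Each recovery within the burst costs a power of $\delta$ in probability, which accounts for the exponent $\Lambda^2$.

Earlier analyses of this synapse mainly run from the input to the response. They cover renewal inputs [4,5,7], weakly modulated Poisson inputs [6] and Markov-modulated inputs [8]. Pfister, Dayan and Lengyel [9] view a depressing synapse as an estimator, but their synapse sees the presynaptic spikes and estimates the membrane potential that produced them.

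A single contact with $p=1$ is a type I counter with random dead time, whose theory for renewal inputs is classical [10]. The closest work we know on the inverse problem for general inputs is that of Larsen and Kostinski [11], who derive first-order dead-time corrections from the pair correlation function. Estimation bounds for detectors with dead time have recently been studied in the setting of lidar [12]. For the random dead times considered here, Theorems 1 and 4 give an exact correction. Theorem 2 shows that, with exponential recovery, no correction based on response correlations of bounded order is valid for all inputs.

Several of our methods are adapted from other fields. The weights are related to inverse-probability weighting [13] and to the sequential weights of Rosenbluth and Rosenbluth [14]. They are the likelihood ratio for a process in which every recovery is conditioned to finish before time $t$, and this ratio turns out to be observable. Clipping near the exponential of the mean log-weight follows the principle of Chatterjee and Diaconis [15]. Proving lower bounds by matching moments is standard in support-size estimation [16]. Here the positions of the unseen spikes also affect the observations, which is why the constructions in Sections 2.4 and 2.5 are needed.

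Our bounds leave two gaps. When $M\ge2$ and $p<1$, the exponents in Theorem 3 differ by a factor of order $\log\Lambda$. When their orders match, we have not determined the leading constant. For large $M$ our estimator is probably wasteful, since it gives weight only to spikes that release all $M$ vesicles.

We assumed that the synaptic parameters are known and that release times and vesicle numbers are observed exactly. The lower bounds concern specially constructed bursts, and a model of the input can make estimation much easier. For Poisson input, for example, the release rate alone determines $r_{\rm in}$. Theorem 3 shows that some such knowledge is necessary for fast decoding: if only the refractory period is known, no observer can reliably count every train from a number of spikes polynomial in $\tau_u/\delta$.
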